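# The Three-Pass Regression Filter: A Short Proof of Forecast Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a one-page proof of Kelly and Pruitt's theorem that the three-pass regression filter (3PRF) is consistent for the infeasible best forecast. The numbers of predictors and periods may grow at any relative rate, and the predictors may load on any fixed number of irrelevant factors. The proof has one step for each pass and no auxiliary lemmas. Its only probabilistic tools are Markov's inequality and the continuous mapping theorem. Several of the original assumptions turn out to be unnecessary. The same argument covers automatically selected proxies.

JEL CODES: C22, C23, C53
Key words: forecast, factor model, consistency, partial least squares

## 1 Introduction

Forecasters often have more predictors than observations, and much of what the predictors share has no bearing on the series of interest. The three-pass regression filter of Kelly and Pruitt (2015, henceforth KP) is designed for this situation. Their main theorem says that the filter asymptotically matches a forecaster who observes the latent factors, although it estimates only the factors that matter for the target.

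Must three least squares regressions require a long proof? KP write the forecast in closed form, substitute the factor model for every data matrix, and find the order of each resulting term. Most of their work goes into terms in which idiosyncratic errors multiply one another.

These terms never need to be separated. The filter regresses the target on weighted averages of the predictors, and its forecast does not depend on the basis chosen for the weights. In a suitable basis, the weights approach the centered relevant loadings in cross-sectional mean square. By the Cauchy–Schwarz inequality, such a small error in the weights has a small effect on the averages, however it is correlated with the data.

This paper makes three contributions. The main one is a proof of KP's Theorem 1 along these lines. Second, we derive consistency with automatic proxies from the same calculation. Third, we clarify one hypothesis. KP's proof averages their central limit assumption over predictors and dates, and so does ours. We show by example that the theorem is false if that assumption carries no uniformity.

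The individual ingredients have precedents. Passing from mean-square consistent factors to consistent forecasts goes back to Stock and Watson (2002). Bai and Ng (2020) shorten the theory of principal components by working with matrix norms, and Fan and Liao (2022) study factors formed as weighted averages with exogenous weights. Our contribution is to arrange these ideas so that they handle the filter's estimated weights under its original assumptions.

Section 2 presents the filter and the results. Section 3 compares the argument with earlier ones, and Section 4 concludes. The appendix contains the proofs.

## 2 The Three-Pass Regression Filter

### 2.1 The Estimator

The data are a target $y=(y_2,\dots,y_{T+1})'$, a $T\times N$ predictor matrix $X$ with rows $x_t'$, and a $T\times L$ proxy matrix $Z$ with rows $z_t'$. As in KP, $X$ denotes the predictors after any standardization. Let $\iota_n$ be a vector of $n$ ones and let $J_n=I_n-\iota_n\iota_n'/n$ be the centering projection. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

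The filter runs three sets of OLS regressions, each with a constant.

1. For each $i$, regress $x_{it}$ on $z_t$ over time, obtaining slopes $\hat\phi_i$.
2. For each $t$, regress $x_{it}$ on $\hat\phi_i$ across predictors, obtaining slopes $\hat F_t$.
3. Regress $y_{t+1}$ on $\hat F_t$. The fitted value is the forecast $\hat y_{t+1}$.

Put $W_{XZ}=J_NX'J_TZ$. The first pass gives $J_N\hat\Phi=W_{XZ}(Z'J_TZ)^{-1}$, so the second gives

$$\hat F_t=Z'J_TZ\,(W_{XZ}'W_{XZ})^{-1}\,W_{XZ}'x_t .$$

An invertible affine change of regressors does not alter fitted values. Therefore

$$\hat y_{t+1}\text{ is the OLS fit of }y_{t+1}\text{ on a constant and any invertible affine function of }W_{XZ}'x_t. \tag{1}$$

If the regression in (1) has full column rank, then so do $W_{XZ}$ and $J_TZ$, and all three passes are well defined.

### 2.2 Assumptions

We list KP's assumptions in full, with their numbering. All limits of random quantities are in probability unless stated otherwise, and $M$ is a finite constant.

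**Assumption 1 (Factor Structure).** *With $F_t=(f_t',g_t')'$,*

$$x_t=\phi_0+\Phi F_t+\varepsilon_t,\qquad y_{t+1}=\beta_0+\beta'F_t+\eta_{t+1},\qquad z_t=\lambda_0+\Lambda F_t+\omega_t .$$

*There are $K_f\ge1$ relevant factors $f_t$ and $K_g\ge0$ irrelevant factors $g_t$. Conformably, $\Phi=(\Phi_f,\Phi_g)$ and $\beta=(\beta_f',0')'$, and no entry of $\beta_f$ is zero.*

The rows of $\Phi$ are $\phi_i'$. Stacking over $t=1,\dots,T$ defines $F,f,\varepsilon,\omega$ and $\eta$, each with $T$ rows. We write $\bar F,\bar\omega,\bar\eta$ for time averages.

**Assumption 2 (Factors, Loadings and Residuals).** *For all $i,t$:*

1. $E\|F_t\|^4\le M$, $\bar F\to\mu$ *and* $T^{-1}F'J_TF\to\Delta_F$.
2. $E\|\phi_i\|^4\le M$, $N^{-1}\sum_j\phi_j\to\bar\phi$, $N^{-1}\Phi'J_N\Phi\to\mathcal P$ *and* $N^{-1}\Phi'J_N\phi_0\to P_1$.
3. $E\varepsilon_{it}=0$ *and* $E\varepsilon_{it}^8\le M$.
4. $E\omega_t=0$, $E\|\omega_t\|^4\le M$, $\bar\omega=O_p(T^{-1/2})$ *and* $T^{-1}\omega'J_T\omega\to\Delta_\omega$.
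5. $E(\eta_{t+1}\mid y_t,F_t,y_{t-1},F_{t-1},\dots)=0$, $E\eta_{t+1}^4\le M$, *and $\eta$ is independent of $\Phi$ and $\varepsilon$.*

**Assumption 3 (Dependence).** *Let $\sigma_{ij,ts}=E\varepsilon_{it}\varepsilon_{js}$. For all values of the free indices:*

1. *$|\sigma_{ij,ts}|\le\min(\bar\sigma_{ij},\tau_{ts})$, and $M$ bounds each of (a) $N^{-1}\sum_{i,j}\bar\sigma_{ij}$, (b) $T^{-1}\sum_{t,s}\tau_{ts}$, (c) $N^{-1}\sum_{i,s}|\sigma_{ii,ts}|$ and (d) $(NT)^{-1}\sum_{i,j,t,s}|\sigma_{ij,ts}|$.*
2. $\operatorname{Var}\big(\sum_{i,s}\varepsilon_{is}\varepsilon_{it}\big)\le MNT$.
3. $E\|F'\omega\|^2\le MT$.
4. $E\|\sum_t\omega_t\varepsilon_{it}\|^2\le MT$.

**Assumption 4 (Central Limit Theorems).** *For all $i,t$, the three sums*

$$N^{-1/2}\sum_j\phi_j\varepsilon_{jt},\qquad T^{-1/2}\sum_sF_s\eta_{s+1},\qquad T^{-1/2}\sum_sF_s\varepsilon_{is}$$

*converge in distribution to centered normal laws, with covariances equal to their limiting second moments. The first covariance does not depend on $t$, and the other two are positive definite.*

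Like KP, we take Assumption 4 to be uniform enough to average over the free index. That is, it includes

$$\frac1N\sum_i\Big\|T^{-1/2}\sum_tF_t\varepsilon_{it}\Big\|^2=O_p(1),\qquad \frac1T\sum_t\Big\|N^{-1/2}\sum_i\phi_i\varepsilon_{it}\Big\|^2=O_p(1). \tag{2}$$

KP do not display (2) separately, but they draw both bounds from Assumption 4. They use the first in items 7 and 14 of their Lemma 1. They use the second, in expectation, in item 9 of that lemma, and again in their Lemma 7. Both hold whenever the second moments in Assumption 4 have a common bound, as the moments in Assumptions 2 and 3 do. Appendix A.4 shows that no proof can do without some such uniformity.

**Assumption 5 (Normalization).** *$\mathcal P=I$, $P_1=0$, and $\Delta_F$ is diagonal with distinct positive diagonal entries.*

**Assumption 6 (Relevant Proxies).** *$\Lambda=(\Lambda_f,0)$ with $\Lambda_f$ invertible. In particular $L=K_f$.*

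### 2.3 Consistency

The following is KP's Theorem 1.

**Theorem 1.** *Under Assumptions 1–6, for each date $t_0$,*

$$\hat y_{t_0+1}-(\beta_0+\beta'F_{t_0})\xrightarrow{p}0\qquad\text{as }N,T\to\infty .$$

The limit is simultaneous, with no restriction on $N/T$. The proof, in Appendix A.2, follows the three passes. The weights lose their irrelevant component because the proxies are asymptotically uncorrelated with $g_t$ over time. The weighted averages lose theirs because $\Phi_f$ and $\Phi_g$ are asymptotically uncorrelated across predictors. The final regression is then asymptotically a regression on $f_t$.

The proof gives more than is stated. It does not use:

- Assumptions 3.1(c), 3.1(d) and 3.2, or any moment of $\varepsilon_{it}$ beyond the second;
- the normality of the limits in Assumption 4;
- the independence in Assumption 2.5;
- the existence of $P_1$ and $\Delta_\omega$, or the distinctness of the factor variances.

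The date $t_0$ may also move with $N$ and $T$, provided that $N^{-1}\Phi'\varepsilon_{t_0}\to0$. This covers the out-of-sample date $t_0=T+1$.

### 2.4 Proxy Selection

KP also construct proxies from $y$ and $X$ alone. The first is $r_0=y$. Given $r_0,\dots,r_{k-1}$, the next proxy $r_k$ is the residual from the 3PRF that uses those $k$ proxies. The following is the consistency part of their Theorem 7.

**Theorem 2.** *Let Assumptions 1–5 hold, omitting all conditions on $z_t$ and $\omega_t$. Then the conclusion of Theorem 1 holds for the proxies $r_0,\dots,r_{K_f-1}$.*

These proxies are complicated functions of the whole sample. This causes little extra work, because the proof of Theorem 1 uses the proxies only through two sample covariances.

## 3 Related Proofs

### 3.1 The Original Argument

KP reach Theorem 1 through five lemmas. The first bounds fifteen kinds of sums, and the second bounds fourteen matrix products. The third finds the limit of $\hat F_t$ from expansions with 4, 16 and 12 terms. The fourth finds the limit of the third-pass slope. It involves a product of six data matrices, which has 64 terms and requires a further lemma in a web appendix. The fifth multiplies these limits, and the theorem follows by cancelling matrices block by block.

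Two choices remove this work. By (1), we cancel the matrices before taking limits, so the limits of $\hat F_t$ and of its slope are never needed. We also bound the error in the weights before applying them to the predictors. Every interaction between that error, $D$, and the idiosyncratic noise is then covered by $\|D'\varepsilon_t\|\le\|D\|\,\|\varepsilon_t\|$.

### 3.2 Other Approaches

The closest short arguments concern other estimators. Fan and Liao (2022) require weights that are independent of the errors and that capture every factor. The 3PRF weights generally have neither property. Bai and Ng (2020) use bounds of the form (2), but their treatment of principal components also needs a bound on $\varepsilon\varepsilon'$, an analysis of eigenvalues and random rotation matrices. None of these is needed here.

Later theory for the filter pursues extensions, each under its own assumptions. Padha and Lee (2025) allow weak factors, Barigozzi, Delfino and Marcellino (2026) treat matrix-valued mixed-frequency panels, and Ahn and Bae (2022) study how many partial least squares factors are needed. We know of no earlier proof of Theorem 1 that avoids the term-by-term analysis.

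## 4 Conclusion

Consistency of the 3PRF follows from the invariance of least squares and from mean-square convergence of the first-pass weights. It requires no restriction on the dependence among products of idiosyncratic errors. We have not addressed limiting distributions, which call for finer bounds.

## A Appendix

### A.1 Overview

Section A.2 is the entire proof of Theorem 1. It uses only the assumptions and (1), which restates KP's closed form. Its last step is the standard argument of Stock and Watson (2002).

The other two sections are supplements. Section A.3 proves Theorem 2. The Krylov space used there is the one familiar from partial least squares (Helland (1988)), and the role of distinct factor variances is analyzed by Ahn and Bae (2022). Section A.4 gives the example concerning (2).

### A.2 Forecast Consistency

**Theorem 1.** *Under Assumptions 1–6, $\hat y_{t_0+1}-(\beta_0+\beta'F_{t_0})\xrightarrow{p}0$ for each $t_0$ as $N,T\to\infty$.*

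*Proof.* To handle the estimation sample and the forecast date together, define for any sequence of vectors $a_t$

$$\|a_t\|_*^2=\|a_{t_0}\|^2+T^{-1}\sum_{t=1}^T\|a_t\|^2 .$$

This norm satisfies $\|Ca_t\|_*\le\|C\|\,\|a_t\|_*$ for every matrix $C$ that does not vary with $t$, random or not. Taking expected squares and applying Markov's inequality gives

$$\|F_t\|_*=O_p(1),\qquad \|\Phi\|,\ \|\varepsilon_t\|_*,\ \|\iota_N'\varepsilon_t\|_*=O_p(\sqrt N),\qquad \|\varepsilon'\iota_T\|,\ \|\varepsilon'\omega\|=O_p(\sqrt{NT}), \tag{A1}$$

by Assumptions 2.1, 2.2, 2.3, 3.1(a), 3.1(b) and 3.4, in that order. Assumption 4 at date $t_0$, together with (2), gives

$$\|\Phi'\varepsilon_t\|_*=O_p(\sqrt N),\qquad \|\varepsilon'F\|=O_p(\sqrt{NT}). \tag{A2}$$

Let $S=(I_{K_f},0)'$, so that $f_t=S'F_t$ and $\Phi_f=\Phi S$. Put $\Delta_f=S'\Delta_FS$ and $R=\Delta_f\Lambda_f'$. By Assumptions 5 and 6, $R$ is invertible and $\Delta_F\Lambda'=SR$.

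*Pass 1: the weights estimate the relevant loadings.* We have

$$J_TZ=J_TF\Lambda'+\omega-\iota_T\bar\omega',\qquad J_TF=F-\iota_T\bar F' .$$

Multiply by $F'$ and use Assumptions 2.1, 2.4 and 3.3. Then multiply instead by $\varepsilon'$ and use (A1) and (A2). The results are

$$T^{-1}F'J_TZ\to SR,\qquad \|T^{-1}\varepsilon'J_TZ\|=o_p(\sqrt N). \tag{A3}$$

Rescale the weights to $W=T^{-1}W_{XZ}R^{-1}$. Since $X'J_T=(\Phi F'+\varepsilon')J_T$,

$$W=J_N\Phi_f+D,\qquad D=J_N\big[\Phi\,(T^{-1}F'J_TZ-SR)+T^{-1}\varepsilon'J_TZ\big]R^{-1}. \tag{A4}$$

The projection $J_N$ does not increase norms, so $\|D\|=o_p(\sqrt N)$ by (A1) and (A3).

*Pass 2: the weighted averages estimate the relevant factors.* Let $u_t=N^{-1}W'(x_t-\phi_0)$, an invertible affine function of $W_{XZ}'x_t$. By (A4),

$$u_t-f_t=S'(N^{-1}\Phi'J_N\Phi-I)F_t+N^{-1}S'\Phi'J_N\varepsilon_t+N^{-1}D'(\Phi F_t+\varepsilon_t). \tag{A5}$$

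Measure each term in $\|\cdot\|_*$. The first is $o_p(1)$ because $\mathcal P=I$. The second is $O_p(N^{-1/2})$ by (A1) and (A2), because $\Phi'J_N\varepsilon_t=\Phi'\varepsilon_t-(N^{-1}\sum_i\phi_i)\,\iota_N'\varepsilon_t$. The third is at most

$$N^{-1}\|D\|\,\big(\|\Phi\|\,\|F_t\|_*+\|\varepsilon_t\|_*\big)=N^{-1}\,o_p(\sqrt N)\,O_p(\sqrt N).$$

Hence $\|u_t-f_t\|_*\to0$.

*Pass 3: the regression estimates the best forecast.* Put $p_t=(1,f_t')'$, $q_t=(1,u_t')'$ and $b=(\beta_0,\beta_f')'$, so that $y_{t+1}=p_t'b+\eta_{t+1}$. By Assumptions 2.1 and 2.5, the vectors $(1,F_t')'\eta_{t+1}$ are martingale differences with bounded second moments, so their average tends to zero. With $\mu_f=S'\mu$, it follows that

$$\frac1T\sum_tp_tp_t'\to Q=\begin{pmatrix}1&\mu_f'\\ \mu_f&\Delta_f+\mu_f\mu_f'\end{pmatrix},\qquad \frac1T\sum_tp_ty_{t+1}\to Qb,$$

and $\det Q=\det\Delta_f>0$. Now $\|q_t-p_t\|_*\to0$, while $\|p_t\|_*$ and $\|y_{t+1}\|_*$ are $O_p(1)$. By Cauchy–Schwarz, both limits persist when $q_t$ replaces $p_t$. The regression of $y_{t+1}$ on $q_t$ therefore has full rank with probability tending to one, and its coefficient $\hat b$ tends to $b$. By (1),

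$$\hat y_{t_0+1}=q_{t_0}'\hat b=p_{t_0}'b+o_p(1)=\beta_0+\beta'F_{t_0}+o_p(1).\qquad\square$$

### A.3 Automatic Proxy Selection

**Theorem 2.** *Under Assumptions 1–5, omitting all conditions on $z_t$ and $\omega_t$, the 3PRF with $L=K_f$ automatic proxies is consistent.*

*Proof.* The preceding proof applies to any $Z$ that satisfies (A3) for some invertible $R$. Say that a random $T$-vector $v$ has *exposure* $c\in\mathbb R^{K_f}$ if

$$T^{-1}F'J_Tv\to Sc,\qquad \|T^{-1}\varepsilon'J_Tv\|=o_p(\sqrt N).$$

The target has exposure $\beta_f$. Indeed, the derivation of (A3) applies with $\eta$ in place of $\omega$: we saw that $\bar\eta\to0$ and $T^{-1}F'\eta\to0$, and Assumption 2.5 gives $E\|\varepsilon'\eta\|^2=\sum_{i,t}E\varepsilon_{it}^2\,E\eta_{t+1}^2=O(NT)$.

Let $A=(NT)^{-1}J_TXJ_NX'J_T$, a positive semidefinite matrix, and suppose $v$ has exposure $c$. As in (A4), $T^{-1}J_NX'J_Tv=J_N\Phi_fc+d$ with $\|d\|=o_p(\sqrt N)$. The calculation (A5) with these weights gives $Av=J_Tfc+\xi$ with $\|\xi\|=o_p(\sqrt T)$. The first summand has exposure $\Delta_fc$ by Assumption 2.1, (A1) and (A2). The second has exposure zero by Cauchy–Schwarz. So $Av$ has exposure $\Delta_fc$.

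Put $V_k=(J_Ty,Ay,\dots,A^{k-1}y)$. Then $V_L$ satisfies (A3) with

$$R=(\beta_f,\Delta_f\beta_f,\dots,\Delta_f^{L-1}\beta_f).$$

This is $\operatorname{diag}(\beta_f)$ times a Vandermonde matrix with distinct nodes, so it is invertible. The 3PRF with proxies $V_L$ is thus consistent. By (1), the centered regressors for proxies $Z$ may be taken to be $AZ$. In particular, $AV_L$ has full column rank with probability tending to one.

It remains to show that, on this event, $J_Tr_0,\dots,J_Tr_{k-1}$ span the column space of $V_k$ for each $k\le L$. This is clear for $k=1$. If it holds for some $k<L$, then for some vector $a$,

$$r_k=J_Ty-AV_ka=V_{k+1}(1,-a')',\qquad r_k'AV_k=0 .$$

If $r_k$ lay in the span of $V_k$, we would have $r_k'Ar_k=0$. This would give $AV_{k+1}(1,-a')'=Ar_k=0$, contradicting full rank. So $r_k=J_Tr_k$ extends the span of $V_k$ to that of $V_{k+1}$. The automatic proxies therefore give the same forecast as $V_L$. $\square$

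### A.4 Uniformity in Assumption 4

**Proposition 1.** *If (2) is omitted, so that Assumption 4 concerns only each fixed $i$ and $t$, then the conclusion of Theorem 1 can fail.*

*Proof.* Take a single factor and zero intercepts, with $z_t=f_t$ and $y_{t+1}=f_t+\eta_{t+1}$. Let all the variables $\phi_i$, $f_{2m-1}$, $e_{it}$ and $\eta_t$ be independent fair signs, and set $f_{2m}=-f_{2m-1}$. Define

$$\varepsilon_{it}=e_{it}+c_{it}\phi_if_t,\qquad c_{it}=\mathbf 1\{i\le t\le i^3\}.$$

Assumptions 1, 2, 3.3, 3.4, 5 and 6 are immediate. Assumption 3.1 holds because $|\sigma_{ij,ts}|\le2\cdot\mathbf 1\{i=j,\ |t-s|\le1\}$. For fixed $i$ or fixed $t$, only finitely many $c_{it}$ are nonzero, so the limits in Assumption 4 hold with unit variances.

For Assumption 3.2, put $h_i=\sum_{s\le T}c_{is}f_s$. The factors cancel in consecutive pairs, so $|h_i|\le2\cdot\mathbf 1\{i\le T\}$. Now

$$\sum_{i,s}\varepsilon_{is}\varepsilon_{it}=\sum_{i,s}e_{is}e_{it}+f_t\sum_{i,s}c_{it}\phi_ie_{is}+\sum_i\phi_ih_ie_{it}+f_t\sum_ic_{it}h_i .$$

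Each of the first three sums has bounded uncorrelated terms, and hence variance $O(NT)$. The last is at most $2\min(N,T)\le2\sqrt{NT}$ in absolute value. So Assumption 3.2 holds.

Let $T=N^2\to\infty$. Then $c_{it}=0$ requires $t<N$ or $i<N^{2/3}$, which is a vanishing fraction of the panel. Thus $X=2f\Phi'+e+\Xi$ with $\|\Xi\|=o(\sqrt{NT})$. As in Pass 1, $w=T^{-1}W_{XZ}=2\Phi+d$ with $\|d\|=o_p(\sqrt N)$. Therefore $u=Xw/(4N)$ satisfies

$$\|u-f\|=\Big\|\frac{(e+\Xi)\Phi}{2N}+\frac{Xd}{4N}\Big\|=o_p(\sqrt T).$$

As in Pass 3, the regression of $y_{t+1}$ on $(1,u_t)$ has coefficients tending to $(0,1)$. At the first date, however, $x_{i1}=\phi_if_1+e_{i1}$ for every $i\ge2$, so $u_1=f_1/2+o_p(1)$. Hence $|\hat y_2-f_1|\to1/2$. $\square$
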